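\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\Tr}{\mathsf{T}}

\title{The Null-Space Cost of Universality for Weighted $\ell_1$ Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The synthesis form of $\ell_1$ regularization can approximate every norm, but its dictionary has a large null space. The analysis form has no null space, but it is not universal. We ask how large the null space has to be when the number of filters is unrestricted. This amounts to counting the hidden variables $\M w$ that are needed to bring $\min_{\M w}\|\M L\M s+\M M\M w\|_{\ell_1}$ within a factor $1+\epsilon$ of an arbitrary norm on $\R^d$. None are needed in the plane. We show that dimension three is critical: the required number is unbounded, yet only polylogarithmic in $1/\epsilon$, whereas the synthesis form uses on the order of $1/\epsilon$. The underlying result is exact: every centrally symmetric $3$-polytope with $n$ vertices is a central section of a zonotope of dimension $(\log n)^{O(1)}$. In every dimension $d\ge4$, we prove that the null space must grow as a power of $1/\epsilon$, with an exponent that lies between $\frac{(d-1)(d-3)}{4d}$ and $\frac{(d-1)^2}{2(d+1)}$.
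\end{abstract}

\section{Introduction}
Variational methods recover a signal $\M s\in\R^d$ from linear measurements by minimizing the sum of a data term and a regularizer. When the regularizer is learned, one would like its parameterization to be universal, so that the data rather than the architecture decide its shape. Unser and Ducotterd \cite{UD} argue that the relevant convex regularizers are the norms, and they consider the two classical ways \cite{EMR} of building a norm from an $\ell_1$-penalty.

{\bf (i) Synthesis}: The regularizer is $\min\{\|\M z\|_{\ell_1}:\M G\M z=\M s\}$. It approximates any norm within a factor $1+\epsilon$ with a dictionary $\M G$ of $O(\epsilon^{-(d-1)/2})$ atoms. The authors of \cite{UD} find it hard to train, and they put this down to the size of the null space of $\M G$.

{\bf (ii) Analysis}: The code $\M z$ is confined to a subspace on which $\M G$ is injective. This removes the null space and results in a weighted $\ell_1$-norm $\|\M L\M s\|_{\ell_1}$. This form trains well, but it is not universal for $d\ge3$ \cite[Appendix B]{UD}.

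These are the two ends of a single family, since the code may be confined to any subspace that $\M G$ maps onto $\R^d$. This suggests a question: How much of the null space must be kept to preserve universality? To isolate this resource, we put no limit on the number of filters.

Two lines of earlier work are close to ours. The first reduces the number of filters of a given weighted $\ell_1$-norm, which is the approximation of zonoids by zonotopes \cite{BLM,Tal,Siegel,RR}. The second represents convex bodies as projections of polytopes with few facets \cite{Yan}. It includes the logarithmic approximation of the disk \cite{BN}, the savings for polygons and random polytopes \cite{Shitov,KSZ}, and an exponential lower bound in the dimension at fixed accuracy \cite{LRT}. Both lines count filters or inequalities. The count of auxiliary variables is trivial for general polyhedral lifts, since none are needed. It becomes an issue when the lifted norm has to be an $\ell_1$-norm. We know of no earlier upper bound for it other than that of the synthesis form. A direct counting argument based on \cite{Tal} gives a power-law lower bound only for $d\ge6$, with exponent $(d-5)/4$.

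We make two contributions.
\begin{enumerate}
\item An exact conversion of any polyhedral norm on $\R^3$ into a weighted $\ell_1$-norm with a null space of polylogarithmic dimension, together with a polynomial saving over the synthesis form in all higher dimensions.
\item Lower bounds that hold for any number of filters. They show that a nearly logarithmic null space is necessary for $d=3$, and a polynomial one for every $d\ge4$.
\end{enumerate}

The model is defined in Section \ref{Sec:Form} and the results are stated in Section \ref{Sec:Main}. Section \ref{Sec:Theory} develops the geometry, in particular the property of near-incidences that singles out dimension three. The regularizers are constructed in Section \ref{Sec:Upper}, and the lower bounds are proved in Section \ref{Sec:Lower}. The results that we quote are stated in Appendix A.

\section{Problem Formulation}
\label{Sec:Form}
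\subsection{Regularization with Hidden Variables}
\begin{definition}
A norm $g$ on $\R^d$ is a {\em weighted $\ell_1$-norm with $h$ hidden variables} if, for some number $N$ of filters and some $\M L\in\R^{N\times d}$, $\M M\in\R^{N\times h}$,
\begin{equation}
\label{Eq:Hidden}
g(\M s)=\min_{\M w\in\R^h}\|\M L\M s+\M M\M w\|_{\ell_1}.
\end{equation}
We denote by $h_d(\epsilon)$ the least $h$ such that every norm $p$ on $\R^d$ satisfies $p\le g\le(1+\epsilon)p$ for some $g$ of this form.
\end{definition}

Given data $\M y$ and a system matrix $\M H$, the associated reconstruction problem is
\[
\min_{\M s\in\R^d,\,\M w\in\R^h}\tfrac12\|\M y-\M H\M s\|_2^2+\lambda\|\M L\M s+\M M\M w\|_{\ell_1}.
\]
This is an ordinary analysis problem in dimension $d+h$ with system matrix $[\M H\ \M 0]$. The $\ell_1$ versions of infimal convolution \cite{CL} and of total generalized variation \cite{BKP} have this structure.

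\subsection{Equivalent Descriptions}
\begin{proposition}
\label{Prop:Equiv}
For a norm $g$ on $\R^d$, the following are equivalent.
\begin{enumerate}
\item The norm $g$ has the form \eqref{Eq:Hidden}.
\item $g(\M s)=\min\{\|\M z\|_{\ell_1}:\M z\in V,\ \M G\M z=\M s\}$, where $V\subseteq\R^N$ is a subspace with $\M G V=\R^d$ and $\dim(V\cap\ker\M G)\le h$.
\item The unit ball of the dual norm is the section by $\R^d\times\{\M 0\}$ of a centered zonotope in $\R^{d+h}$.
\end{enumerate}
\end{proposition}
\begin{proof}
$1\Leftrightarrow2$. Given \eqref{Eq:Hidden}, let $V$ be the range of $[\M L\ \M M]$ and set $\M G(\M L\M s+\M M\M w)=\M s$, which is well defined because $g$ is a norm. Conversely, let $\M L$ be a right inverse of $\M G$ with range in $V$, and let the columns of $\M M$ span $V\cap\ker\M G$.

$1\Leftrightarrow3$. By linear-programming duality, the right-hand side of \eqref{Eq:Hidden} is the support function of $\{\M L^\Tr\M t:\|\M t\|_{\ell_\infty}\le1,\ \M M^\Tr\M t=\M 0\}$. This is the stated section of the zonotope $[\M L\ \M M]^\Tr[-1,1]^N$.
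\end{proof}

\section{Universal Weighted $\ell_1$ Regularizers}
\label{Sec:Main}
Every symmetric polygon is a zonotope \cite{Bolker}, so that $h_2(\epsilon)=0$. Our main result identifies two further regimes.

\begin{theorem}[Null-space cost of universality]
\label{Theo:Main}
There are constants $c,C>0$, depending only on $d$, such that the following holds for all sufficiently small $\epsilon$.
\begin{enumerate}
\item For $d=3$,
\begin{equation}
\label{Eq:Three}
c\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\le h_3(\epsilon)\le C\log^C(1/\epsilon).
\end{equation}
\item For $d\ge4$,
\begin{equation}
\label{Eq:Four}
\frac{c}{\log^2(1/\epsilon)}\,\epsilon^{-\frac{(d-1)(d-3)}{4d}}\le h_d(\epsilon)\le C\,\epsilon^{-\frac{(d-1)^2}{2(d+1)}}.
\end{equation}
\end{enumerate}
\end{theorem}

The upper bound in \eqref{Eq:Three} comes from an exact representation, which requires no conditioning or genericity of the polytope.

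\begin{theorem}[Exact representation in dimension three]
\label{Theo:Exact}
There is an absolute constant $C$ such that every $\M F\in\R^{3\times n}$ of rank $3$ admits matrices $\M L\in\R^{N\times3}$ and $\M M\in\R^{N\times h}$ with
\[
\|\M F^\Tr\M s\|_{\ell_\infty}=\min_{\M w\in\R^h}\|\M L\M s+\M M\M w\|_{\ell_1}\quad\mbox{for all }\M s\in\R^3,
\]
where $h\le C\log^Cn$ and $N\le Cn\log^Cn$. In particular, every centrally symmetric $3$-polytope with $2n$ vertices is a central section of a zonotope of dimension at most $3+C\log^Cn$.
\end{theorem}

By (A1) in the appendix, every norm is within a factor $1+\epsilon$ of some $\|\M F^\Tr\cdot\|_{\ell_\infty}$ with $n=O(\epsilon^{-(d-1)/2})$ columns. Theorem \ref{Theo:Exact} therefore implies the upper bound in \eqref{Eq:Three}. For the same reason, the lower bounds carry over to exact representations. In the worst case, these need $c\log n/\log\log n$ hidden variables for $d=3$ and $c\,n^{(d-3)/(2d)}/\log^2n$ for $d\ge4$.

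\section{Supporting Geometric Theory}
\label{Sec:Theory}
\subsection{Nomenclature and Notation}
From now on, we drop the boldface for vectors. The constants $c,C$ depend only on $d$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. A convex body $K\subset\R^d$, not necessarily symmetric, is {\em round} if $B\subseteq K\subseteq dB$. By John's theorem, every convex body is round in suitable affine coordinates. The polar of $K$ is $K^\circ$, and the {\em slack}
\[
S(x,y)=1-\langle x,y\rangle
\]
is nonnegative on $K^\circ\times K$. Any matrix of slacks has rank at most $d+1$.

In a product $X\times Y$, we call the elements of $X$ {\em rows} and those of $Y$ {\em columns}. A {\em rectangle} is a subset $X'\times Y'$. If a bipartite graph between rows and columns is given, the {\em components} of a rectangle are the connected components of the induced subgraph. We identify a component with the product of its rows and its columns.

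\subsection{Factorizations of Bounded Mass}
We use a variant of the factorization criterion of Yannakakis \cite{Yan}. The $\ell_1$ structure imposes a bound on the total size of the factors.

\begin{definition}
A {\em factorization} of a family of functions on a set $Y$ is a list of functions $\omega_1,\dots,\omega_N:Y\to\R_{\ge0}$ such that every member of the family equals $\sum_jc_j\omega_j$ for some $c_j\in[0,1]$. Its {\em length} is $N$, its {\em dimension} is that of ${\rm span}\{\omega_j\}$, and its {\em mass} is $\sup_y\sum_j\omega_j(y)$.
\end{definition}

\begin{lemma}
\label{Lem:Criterion}
Let $X$ and $Y=Y_1\cup\dots\cup Y_m$ be spanning subsets of $\R^d$. Suppose that, for each $i$, there are signs $\varsigma_i(x)=\pm1$ such that the functions $S(\varsigma_i(x)x,\cdot)$, $x\in X$, have a factorization on $Y_i$ of mass at most $2$, dimension at most $D$, and length at most $N$. Then, there is a norm $g$ of the form \eqref{Eq:Hidden}, with at most $m(D+1)$ hidden variables and $m(N+1)$ filters, such that
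\[
g\le1\mbox{ on }Y\qquad\mbox{and}\qquad g(s)\ge\sup_{x\in X}|\langle x,s\rangle|\mbox{ for all }s.
\]
\end{lemma}
\begin{proof}
We may take the $Y_i$ disjoint. We give each of them its own block of coordinates. Let $\omega_j$ be the factors on $Y_i$ and $c_j$ the coefficients for $x$. For $y\in Y_i$, let $b(y)$ vanish outside the $i$th block. In this block, set
\[
b(y)=\Big(1-\tfrac12\sum_j\omega_j(y),\ \tfrac12\omega_1(y),\ \tfrac12\omega_2(y),\dots\Big),\qquad
a(x)=\varsigma_i(x)\,(1,\ 1-2c_1,\ 1-2c_2,\dots).
\]
Then, $\|b(y)\|_{\ell_1}=1$, $\|a(x)\|_{\ell_\infty}\le1$, and $\langle a(x),b(y)\rangle=\langle x,y\rangle$. The space $V={\rm span}\,b(Y)$ has dimension at most $m(D+1)$. Since $X$ spans $\R^d$, the rule $\M Gb(y)=y$ defines a linear map from $V$ onto $\R^d$, and $\langle x,\M Gz\rangle=\langle a(x),z\rangle$ for $z\in V$. The norm in Item 2 of Proposition \ref{Prop:Equiv} thus has both properties.
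\end{proof}

\subsection{Cells of Nearly Constant Slack}
Let $K$ be round and $0<\delta\le1$. On the interior of $(1+\delta)K^\circ$, we use the metric
\[
\rho_\delta(x,x')=\max_{y\in K}\left|\log\frac{S(x,y)+\delta}{S(x',y)+\delta}\right|,
\]
which is a version of Thompson's metric. For $\delta\ge\delta'$, we have $\rho_\delta\le\rho_{\delta'}$ wherever the latter is defined.

\begin{lemma}
\label{Lem:Cells}
Let $0<\gamma\le1/(8d)$.
\begin{enumerate}
\item The body $K^\circ$ can be partitioned into at most $C\gamma^{-d}\delta^{-(d-1)/2}$ sets of $\rho_\delta$-diameter at most $\gamma$.
\item The $\rho_\delta$-ball of center $x$ and radius $\gamma$ lies in a parallelepiped of center $x$ that is contained in the concentric ball of radius $4d\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1. Apply (A2) to $K^\circ$ with $\tau=\delta/(d+1)$. Its centroid $z$ satisfies $-z\in B\subseteq dK^\circ$. We therefore obtain a cover by $C\delta^{-(d-1)/2}$ sets $q+U$ with $U=-U$ and $q+2U\subseteq(1+\delta)K^\circ$. For $x\in q+U$, the inclusion $x+U\subseteq(1+\delta)K^\circ$ means that $|\langle v,y\rangle|\le S(x,y)+\delta$ for all $v\in U$ and $y\in K$. Hence, two points of $K^\circ\cap(q+U)$ whose difference lies in $\gamma U$ are at distance at most $\log(1+\gamma)$. It remains to cover $U$ by $C\gamma^{-d}$ translates of $\frac\gamma2U$.

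Item 2. Let $U=\{v:|\langle v,y\rangle|\le S(x,y)+\delta\mbox{ for all }y\in K\}$. The ball lies in $x+2\gamma U$. By (A3), there is a centered parallelepiped $\Pi$ with $U\subseteq\Pi\subseteq dU$. The set $x+2\gamma\Pi$ is suitable because $|\log(1\pm t)|\le2t$ for $0\le t\le1/4$.
\end{proof}

\subsection{Near-Incidences in Dimension Three}
In this subsection, $K\subset\R^3$ is round, the sets $X\subset\partial K^\circ$ and $Y\subset K$ have at most $n$ elements each, and $n^{-2}\le\delta\le1$. We may assume that $n$ exceeds any given constant.

A vertex can be close to many facets and a facet to many vertices, so the pairs with a small slack can overlap heavily. We show that they can nevertheless be sorted into a few families of separated blocks. Our argument is inspired by the recursive decomposition of interval and permutation graphs in \cite{HWZ}.

A bipartite graph is a {\em dominance graph} if there are points $\pi(v)\in\R^2$ such that a row $x$ and a column $y$ are adjacent ($x\sim y$) exactly when $\pi(x)\ge\pi(y)$ in both coordinates. An {\em anchor} of a subgraph is a row of the whole graph that is adjacent to all columns of the subgraph, or a column that is adjacent to all its rows.

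\begin{lemma}
\label{Lem:Anchor}
The vertices of a finite dominance graph can be colored with $64$ colors so that, in the rectangle formed by any row color and any column color, every component that contains an edge has an anchor.
\end{lemma}
\begin{proof}
To an edge $e=(x,y)$, we attach the closed interval $I_e=\{z_1-z_2:\pi(y)\le z\le\pi(x)\}$. Edges with a common endpoint have intersecting intervals. Moreover, two points of $\R^2$ with the same value of $z_1-z_2$ are comparable, so that
\begin{equation}
\label{Eq:Meet}
I_{(x,y)}\cap I_{(x',y')}\ne\emptyset\quad\Rightarrow\quad x\sim y'\ \mbox{ or }\ x'\sim y.
\end{equation}
Choose a smallest family of edges $e_t=(x_t,y_t)$ whose intervals cover $\bigcup_eI_e$. None of these intervals contains another, so we can number them from left to right.

Suppose that $x\sim y_s$ and $x'\sim y_t$, and that $x,x'$ have a common neighbor $y$. The intervals of $(x,y_s)$, $(x,y)$, $(x',y)$, $(x',y_t)$ form a chain from $I_{e_s}$ to $I_{e_t}$. They could replace all chosen intervals with an index strictly between $s$ and $t$. By minimality, $|s-t|\le5$. The same holds with rows and columns exchanged.

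We color a row $x$ by the set $\{t\bmod6:x\sim y_t\}$ and a column $y$ by the set $\{t\bmod6:x_t\sim y\}$. By \eqref{Eq:Meet}, every edge has an endpoint with a nonempty color. Consider a component with an edge and suppose, by symmetry, that its row color contains the residue $r$. Each of its rows $x$ is adjacent to some $y_{t(x)}$ with $t(x)\equiv r\pmod 6$. Rows with a common neighbor have the same $t(x)$. Hence, $t(x)$ is constant on the component, and $y_{t(x)}$ is an anchor.
\end{proof}

\begin{proposition}[Separation of near-incidences]
\label{Prop:Separate}
The set $X\times Y$ can be partitioned into at most $\log^Cn$ rectangles, and the rows and columns of each rectangle can be labeled, so that within each rectangle
\[
S(x,y)\le C\delta\ \mbox{ if the labels agree},\qquad S(x,y)>7\delta\ \mbox{ if they differ}.
\]
\end{proposition}
\begin{proof}
{\em Step 1: Two interval conditions.} Every $x\in\partial K^\circ$ has $1/3\le|x|\le1$. After splitting $X$ into six parts and applying a signed permutation of the axes, we may assume that $1/6\le x_3\le1$. Let $\Phi$ be the convex set of affine functions $\phi$ with $\phi\ge0$ on $K$ and $\partial_3\phi=-1$. It contains $\phi_x=S(x,\cdot)/x_3$. With $\theta=42\delta$, the sets
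\[
J(x)=\{y'_1:y'\in K,\ \phi_x(y')\le\theta\},\qquad I(y)=\{\partial_2\phi:\phi\in\Phi,\ \phi(y)\le\theta\}
\]
are intervals. We declare that $x\sim y$ if $y_1\in J(x)$ and $\partial_2\phi_x\in I(y)$. Then,
\begin{equation}
\label{Eq:Near}
S(x,y)\le7\delta\quad\Rightarrow\quad x\sim y\quad\Rightarrow\quad S(x,y)\le2\theta.
\end{equation}
For the first implication, take $y'=y$ and $\phi=\phi_x$. For the second, let $y'$ and $\phi$ witness the two memberships. The function $\phi_x-\phi$ depends only on the first coordinate, so that $\phi_x(y)=\phi(y)+\phi_x(y')-\phi(y')\le2\theta$. This is the step that requires $d=3$.

{\em Step 2: Reduction to dominance graphs.} Replace each $y_1$ by its rank among the distinct first coordinates, so that $J(x)$ becomes an interval of $\{1,\dots,n\}$. Rows with an empty interval are isolated and form a class of their own. For any other row, let $m(x)$ be the element of $J(x)$ that is divisible by the highest power $2^a$ of two. Then, $J(x)$ lies in the open window $(m(x)-2^a,m(x)+2^a)$. For fixed $a$, any two windows are equal or disjoint. We split the rows according to $a$, and then the columns according to whether $(y_1\bmod2^{a+1})<2^a$. A component with an edge now uses a single window, and its columns all lie on one side of the center. On this component, the condition $y_1\in J(x)$ is a single inequality.

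We treat the second interval condition in the same way. This leaves $O(\log^2n)$ rectangles, all of whose components are dominance graphs.

{\em Step 3: Reduction of the slack.} Suppose that $S\le\sigma$ on every component, where $\sigma\ge240\theta$, and set $\tau=(240\theta\sigma^4)^{1/5}$. A {\em round} is the following operation. In each component, call a row or column {\em small} if all its entries in that component are at most $\tau$. Give the small vertices the color $0$, and color the other vertices of the component with $1,\dots,64$ by applying Lemma \ref{Lem:Anchor} to the graph that they induce. Then, split each rectangle into $65^2$ rectangles according to the colors.

We claim that $S\le\tau$ on every component after nine rounds. Otherwise, there are nested components $X_0\times Y_0\supseteq\dots\supseteq X_9\times Y_9$ that all contain a pair with $S>\tau$. The row and column of this pair are never small. Therefore, each $X_r\times Y_r$ with $r\ge1$ has an anchor that is a non-small vertex of $X_{r-1}\times Y_{r-1}$. Five of these anchors are of the same kind, say rows $x^1,\dots,x^5$ from the rounds $r_1<\dots<r_5$. Choose $y^i\in Y_{r_i-1}$ with $S(x^i,y^i)>\tau$. For $j>i$, we have $y^j\in Y_{r_i}$, so that $S(x^i,y^j)\le2\theta$ by \eqref{Eq:Near}.

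The $5\times5$ matrix $[S(x^i,y^j)]$ has entries in $[0,\sigma]$ and rank at most $4$. In the expansion of its vanishing determinant, each of the $119$ non-diagonal products contains an entry above the diagonal. It follows that $\tau^5<238\,\theta\sigma^4$, which is a contradiction.

Nine rounds thus multiply $\log(\sigma/(240\theta))$ by $4/5$. Starting from $\sigma=\max\{4,240\theta\}$, we reach $\sigma\le480\theta$ after $O(\log\log n)$ rounds. The number of rectangles is then at most $\log^Cn$. We label each vertex of a rectangle by its component and conclude by \eqref{Eq:Near}.
\end{proof}

Separated blocks can share their variables, as in the extended formulations of \cite{Shitov,KSZ}. This yields a low-rank substitute for the truncated slack $\min\{S,\delta\}$, which is exact on the small entries.

\begin{lemma}[Low-rank truncation]
\label{Lem:Truncate}
There are an absolute constant $\Lambda\ge3$, a space $\mathcal F$ of functions on $Y$ with $\dim\mathcal F\le\log^Cn$, and affine maps $T_x:\R^3\to\mathcal F$, $x\in X$, such that
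\begin{equation}
\label{Eq:Truncate}
\min\{S(\xi,y),\delta\}\le T_x(\xi)(y)\le\min\{S(\xi,y),\Lambda\delta\}
\end{equation}
for all $y\in Y$ and all $\xi$ with $\rho_\delta(\xi,x)\le\log2$.
\end{lemma}
\begin{proof}
We define $T_x(\xi)(y)$ separately on each rectangle of Proposition \ref{Prop:Separate}. The dimensions then add up. Let $\lambda(\cdot)$ denote the labels and let $\rho_\delta(\xi,x)\le\log2$. If $\lambda(x)\ne\lambda(y)$, then $S(\xi,y)\ge3\delta$. If $\lambda(x)=\lambda(y)$, then $-\delta\le S(\xi,y)\le\Lambda\delta$ for an absolute constant $\Lambda\ge3$.

The restrictions of the affine functions to the columns with label $\lambda$ form a space of dimension at most $4$. By (A3), it has a basis $\varphi_{\lambda,i}$ with coordinate functionals $\alpha_{\lambda,i}$, all of norm $1$ with respect to the supremum norm. We pad both lists with zeros to length $4$. For the at most $2n$ labels, choose unit vectors $e_\lambda$ in dimension $O(\log n)$ with $|\langle e_\lambda,e_{\lambda'}\rangle|\le1/(4\Lambda)$ for $\lambda\ne\lambda'$. Normalized random sign vectors will do, by Hoeffding's inequality. Set
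\[
T_x(\xi)(y)=2\delta+\langle e_{\lambda(x)},e_{\lambda(y)}\rangle\sum_{i=1}^4\alpha_{\lambda(x),i}\big(S(\xi,\cdot)-2\delta\big)\,\varphi_{\lambda(y),i}(y).
\]
This expression is affine in $\xi$ and, as a function of $y$, lies in a fixed space of dimension $O(\log n)$. It equals $S(\xi,y)$ when the labels agree. Since the sum is at most $4\Lambda\delta$ in absolute value, it lies in $[\delta,3\delta]$ when they differ. In both cases, \eqref{Eq:Truncate} holds.
\end{proof}

\section{Construction of the Regularizers}
\label{Sec:Upper}
\subsection{Dimension Three}
We split the slack into layers of geometrically decreasing size $\delta$. A layer needs about $\delta^{-(d-1)/2}$ factors of size $\delta$. For $d=3$, these two quantities balance.

\begin{proposition}
\label{Prop:Factor}
Let $K\subset\R^3$ be round, and let $X\subset\partial K^\circ$ and $Y\subset K$ have at most $n\ge3$ elements each. The functions $S(x,\cdot)$, $x\in X$, have a factorization on $Y$ of dimension at most $C\log^Cn$, length at most $Cn\log n$, and mass at most $C\log^4n$.
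\end{proposition}
\begin{proof}
We may assume that $n$ is large. Let $\delta_j=\Lambda^{-j}$ for $0\le j\le J$, where $J$ is the least integer with $\delta_J\le1/n$. Let $T^j_x$ be the maps of Lemma \ref{Lem:Truncate} for $\delta=\delta_j$.

We organize $X$ into a forest, starting from $X_J=X$. Given $X_{j+1}$, take the partition of Lemma \ref{Lem:Cells} for $\delta_j$ and $\gamma=1/(24J)$. In each part that meets $X_{j+1}$, select one point of $X_{j+1}$ as the parent of all points of $X_{j+1}$ in that part. The selected points form $X_j$. For all $j$, we have
\begin{equation}
\label{Eq:Size}
\#X_j\le\min\{n,\ CJ^3/\delta_j\}.
\end{equation}
Since $\rho_\delta$ decreases with $\delta$, the ancestor $x^j\in X_j$ of $x\in X$ satisfies $\rho_{\delta_j}(x,x^j)\le1/24$. By Lemma \ref{Lem:Cells}, each $v\in X_j$ has a parallelepiped $\Pi_{j,v}$ that contains its descendants and lies within $\rho_{\delta_j}$-distance $1/2$ of $v$. If $j\ge1$, this set also lies within $\rho_{\delta_{j-1}}$-distance $1/2+1/24<\log2$ of the parent $v'$ of $v$.

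The factors are the following functions, where $\xi$ runs over the eight corners of $\Pi_{j,v}$:
\begin{align*}
&S(\xi,\cdot)-T^0_v(\xi)&&(j=0,\ v\in X_0),\\
&T^{j-1}_{v'}(\xi)-T^j_v(\xi)&&(1\le j\le J,\ v\in X_j),\\
&T^J_x(x)&&(x\in X).
\end{align*}
They are nonnegative by \eqref{Eq:Truncate}, because $\delta_{j-1}=\Lambda\delta_j$ and $S(x,\cdot)\ge0$. Those of level $j$ are at most $C\delta_j$, so that the mass is at most $CJ^4$ by \eqref{Eq:Size}. The bounds on the dimension and the length are immediate. Finally,
\[
S(x,\cdot)=\big(S(x,\cdot)-T^0_{x^0}(x)\big)+\sum_{j=1}^J\big(T^{j-1}_{x^{j-1}}(x)-T^j_{x^j}(x)\big)+T^J_x(x).
\]
Since $x\in\Pi_{j,x^j}$ and the maps are affine, each bracket is a convex combination of eight factors of its own level.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo:Exact}]
The unit ball $P$ of $\|\M F^\Tr\cdot\|_{\ell_\infty}$ has at most $2n$ facets and, by Euler's formula, at most $4n$ vertices. After a linear change of variables, $P$ is round, so that the columns $f$ of $\M F$ satisfy $|f|\le1$. We discard the zero columns. A grid cuts $P$ into $O(\eta^{-3})$ convex bodies of diameter at most $\eta$.

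Let $K$ be one of them. For each column $f$, choose the sign so that $m=\min_KS(\pm f,\cdot)$ lies in $[0,1]$. On $K$, the affine function $S(\pm f,\cdot)-m$ has minimum $0$ and maximum at most $\eta$. In affine coordinates in which $K$ is round, it therefore equals $tS(x,\cdot)$ with $0<t\le\eta$ and $x\in\partial K^\circ$. We apply Proposition \ref{Prop:Factor} to these points $x$ and to the vertices of $P$ that lie in $K$. After multiplying the factors by $\eta$ and adjoining the constant $1$, we have a factorization of the functions $S(\pm f,\cdot)$ of mass at most $1+C\eta\log^4n$.

This is at most $2$ for $\eta=c/\log^4n$. Lemma \ref{Lem:Criterion} then provides a norm $g$ of the required size with $g\ge\|\M F^\Tr\cdot\|_{\ell_\infty}$ and $g\le1$ on the vertices of $P$. Hence, $g=\|\M F^\Tr\cdot\|_{\ell_\infty}$.
\end{proof}

\subsection{Higher Dimensions}
In the absence of Lemma \ref{Lem:Truncate}, we use a single layer.

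\begin{proof}[Proof of the upper bound in \eqref{Eq:Four}]
Let $P$ be the unit ball of $p$, let $k=d-1$, and let $\sigma=c\,\epsilon^{k/(k+2)}$. We may assume that $P^\circ$ is round and apply Lemma \ref{Lem:Cells} to it with a small constant $\gamma$. This covers $P$ by $C\sigma^{-k/2}$ parallelepipeds $\Pi$ with centers in $P$ such that, for every $x\in P^\circ$, the function $S(x,\cdot)+\sigma$ is positive on $\Pi$ and varies there by a factor of at most $5/4$.

Fix $\Pi$, set $K=P\cap\Pi$, and choose the sign of $x\in P^\circ$ so that $S(x,\cdot)\le1$ at the center of $\Pi$. For small $\epsilon$, we then have $S(x,\cdot)+\epsilon\le3/2$ on $\Pi$. We shall factorize the functions $S(x,\cdot)+\epsilon$ on $K$. The first factors are $\frac32b_v$, where the $b_v$ are the $2^d$ multi-affine interpolation weights of the corners of $\Pi$. They have mass $3/2$, and they represent $S(x,\cdot)+\epsilon$ whenever $S(x,\cdot)\ge0$ on $\Pi$.

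In the remaining case, $0\le S(x,\cdot)\le\sigma$ on $K$. In affine coordinates in which $K$ is round, this function equals $t(1-\langle x',\cdot\rangle)$ with $0\le t\le\sigma$ and $x'\in K^\circ$. Let $\tau=\epsilon/\sigma$. By (A1), there are $C\tau^{-k/2}$ points $\xi_i\in(1+\tau)K^\circ$ whose convex hull contains $K^\circ$. Writing $x'=\sum_ic_i\xi_i$ as a convex combination, we get
\[
S(x,\cdot)+\epsilon=t\sum_ic_i\big(1+\tau-\langle\xi_i,\cdot\rangle\big)+(\epsilon-t\tau).
\]
We adjoin the factors $\sigma(1+\tau-\langle\xi_i,\cdot\rangle)$, whose values on $K$ lie in $[0,C\sigma]$. The constant $\epsilon-t\tau\in[0,\epsilon]$ is represented by the $b_v$.

The dimension is $2^d$, and the mass is at most $3/2+C\sigma(\sigma/\epsilon)^{k/2}\le2$ if $c$ is small. The same factors represent $S(x/(1+\epsilon),\cdot)=(S(x,\cdot)+\epsilon)/(1+\epsilon)$. Lemma \ref{Lem:Criterion} now gives $p/(1+\epsilon)\le g\le p$ with at most $C\sigma^{-k/2}\le C\epsilon^{-k^2/(2(k+2))}$ hidden variables.
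\end{proof}

\section{Lower Bounds on the Null Space}
\label{Sec:Lower}
We compare the number of distinguishable norms \cite{Bron} with the number of rounded representations, as in \cite{Roth,LRT}. Describing the lifted norm everywhere to accuracy $\epsilon$ would be too costly. We describe it only on thin caps of its unit ball, and only up to one linear functional per cap.

\subsection{Counting with Local Sketches}
Throughout this section, $k=d-1$, $\kappa=\log(1/\epsilon)$, and $D=d+h_d(\epsilon)$. The synthesis form shows that $D\le\epsilon^{-d}$ for small $\epsilon$.

Choose a set $Y$ of at least $c\epsilon^{-k/2}$ unit vectors with $|\langle y,y'\rangle|\le1-20\epsilon$ for $y\ne y'$. For $A\subseteq Y$, let $p_A$ be the norm whose unit ball is the convex hull of $A\cup(-A)\cup(1-20\epsilon)B$. Then, $|s|\le p_A(s)\le|s|/(1-20\epsilon)$. Moreover, $p_A=1$ on $A$ and $p_A\ge1+20\epsilon$ on $Y\setminus A$.

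We approximate $p_A$ with $h_d(\epsilon)$ hidden variables and apply Proposition \ref{Prop:Equiv}, (A4), and (A5). This gives a probability measure $\mu$ on at most $\epsilon^{-C}$ points, a subspace $V\subseteq L_1(\mu)$ in Lewis position with $\dim V\le D$, and a linear map $Q:V\to\R^d$ such that
\begin{equation}
\label{Eq:Quot}
p_A(s)\le\min\{\|u\|_1:u\in V,\ Qu=s\}\le(1+3\epsilon)p_A(s).
\end{equation}
In particular, $|Qu|\le\|u\|_1$. For $60\epsilon\le\varrho\le1$ and a unit vector $x$, we define the nonempty cap
\[
\mathcal C_x=\{u\in V:\|u\|_1\le1+\varrho,\ \langle x,Qu\rangle\ge1-\varrho\}.
\]

\begin{definition}
A {\em local sketch of size $N$} consists of random linear functionals $l_1,\dots,l_N$ and $e_x$, $|x|=1$, all of norm at most $3D$ on $(V,\|\cdot\|_1)$, with the following property. For each $x$, with probability at least $0.99$, the convex function $q_x=e_x+\sum_{i=1}^N|l_i|$ is within $\epsilon$ of $\|\cdot\|_1$ on all of $\mathcal C_x$.
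\end{definition}

\begin{lemma}
\label{Lem:Count}
If a local sketch of size $N\le\epsilon^{-C}$ exists for every $A\subseteq Y$, then
\begin{equation}
\label{Eq:Count}
\epsilon^{-k/2}\le CD\kappa\,\big(N+\varrho^{-k/2}\big).
\end{equation}
\end{lemma}
\begin{proof}
Fix a $\sqrt\varrho$-net of the sphere with at most $C\varrho^{-k/2}$ points, and assign each $y\in Y$ to a nearest net point $x$. For each $A$, there is a realization of the sketch that succeeds at the net points of at least $99\%$ of the $y$.

Consider such a $y$. The cap $\mathcal C_x$ contains every $u$ with $Qu=y$ and $\|u\|_1\le1+\varrho$. By \eqref{Eq:Quot}, a point $u_0$ of least norm in this fiber has $\|u_0\|_1\le1+40\epsilon$. If $y\in A$, then $q_x(u_0)\le1+4\epsilon$. If $y\notin A$, we claim that $q_x\ge1+19\epsilon$ on the entire fiber. This is clear inside $\mathcal C_x$. For $u$ outside, the segment $[u_0,u]$ contains a point $u'$ of norm $1+\varrho$. There, $q_x(u')\ge1+59\epsilon>q_x(u_0)$, so that $q_x(u)\ge q_x(u')$ by convexity.

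Take a basis of $V$ that consists of preimages of norm at most $2$ of the coordinate vectors of $\R^d$, followed by an Auerbach basis of $\ker Q$. In this basis, $u_0=(y,w)$ with $\|w\|_{\ell_\infty}\le2d+2$. We record $\dim V$ and the coefficients of the $l_i$ and of the $e_x$ for $x$ in the net, rounded to multiples of $c\epsilon/(ND)$. This takes at most $CD\kappa(N+\varrho^{-k/2})$ bits and changes $q_x(y,w)$ by at most $\epsilon$ when $\|w\|_{\ell_\infty}\le2d+2$. Comparing the minimum over these $w$ with $1+10\epsilon$ decides whether $y\in A$.

The record thus determines $A$ up to $\#Y/100$ errors. A Hamming ball of this radius contains at most $2^{\#Y/2}$ sets, so that the number of bits must be at least $\#Y/2$.
\end{proof}

By the Hahn--Banach theorem, there is a function $a_x$ with $|a_x|\le1$ and $\int a_xu\,d\mu=\langle x,Qu\rangle$ on $V$. Our sketches rely on the smallness of the remainder $R_x(\omega,u)=|u(\omega)|-a_x(\omega)u(\omega)\ge0$. Indeed,
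\begin{equation}
\label{Eq:Rem}
\int R_x(\omega,u)\,d\mu(\omega)=\|u\|_1-\langle x,Qu\rangle\le2\varrho\qquad\mbox{for }u\in\mathcal C_x.
\end{equation}

\subsection{Dimensions Four and Above}
We apply to the remainder the entropy estimate of \cite{BLM} and a chaining argument of the type used in \cite{JLLS}.

\begin{proof}[Proof of the lower bound in \eqref{Eq:Four}]
Let $H(t)$ be the logarithm of the covering number of $\{u\in V:\|u\|_1\le2\}$ by $\|\cdot\|_\infty$-balls of radius $t^2$. Let $\Gamma$ be a standard Gaussian vector of $V\subseteq L_2(\mu)$. In Lewis position, every $\Gamma(\omega)$ has variance at most $D$, so that
\[
\E\sup_{u\in V,\,\|u\|_1\le1}\int\Gamma u\,d\mu\le\E\|\Gamma\|_\infty\le C\sqrt{D\kappa}.
\]
By (A6), we may cover first by $L_2$-balls of radius $t$, and then each of these by $L_\infty$-balls of radius $t^2$, to get $H(t)\le CD\kappa/t^2$. Since $\|u\|_\infty\le D\|u\|_1$, we also have $H(t)\le D\log(1+4D/t^2)$, and $H(t)=0$ for $t^2\ge2D$. Hence, $\int_0^\infty\sqrt{H(t)}\,dt\le C\sqrt{D\kappa^3}$.

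Draw $\omega_1,\dots,\omega_N$ independently from $\mu$ and set
\[
q_x(u)=\langle x,Qu\rangle+\frac1N\sum_{i=1}^NR_x(\omega_i,u),\qquad\Delta=\sup_{u\in\mathcal C_x}\big|q_x(u)-\|u\|_1\big|.
\]
The function $q_x$ has the required form, with $l_i(u)=u(\omega_i)/N$. For $u,u'\in\mathcal C_x\cup\{0\}$, the nonnegativity of $R_x$ and \eqref{Eq:Rem} give
\[
\sum_{i=1}^N\big(R_x(\omega_i,u)-R_x(\omega_i,u')\big)^2\le2\|u-u'\|_\infty\cdot2N(2\varrho+\Delta).
\]
Symmetrization, Dudley's bound conditionally on the sample, and Jensen's inequality now yield
\[
\E\Delta\le C\sqrt{D\kappa^3(\varrho+\E\Delta)/N}.
\]
For $N=\lceil CD\kappa^3\varrho/\epsilon^2\rceil$, this implies that $\E\Delta\le\epsilon/100$. By Markov's inequality, we have a local sketch of size $N$.

Choose $\varrho=C_1\epsilon(D\kappa)^{2/k}$, with $C_1\ge60$ so large that the second term in \eqref{Eq:Count} is at most half of the left-hand side. If $\varrho>1$, then $D\ge c\epsilon^{-k/2}/\kappa$, which is stronger than the claim. Otherwise, \eqref{Eq:Count} gives $\epsilon^{1-k/2}\le CD^{2+2/k}\kappa^{4+2/k}$. Thus, $D\ge c\,\kappa^{-2}\epsilon^{-k(k-2)/(4(k+1))}$.
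\end{proof}

\subsection{The Critical Dimension}
For $k=2$, the powers of $\epsilon$ in the last estimate cancel. We gain an additional factor by showing that, when $D$ is small, the remainder can also be made small pointwise.

\begin{proof}[Proof of the lower bound in \eqref{Eq:Three}]
Suppose that $D\le c\kappa/\log\kappa$, with $c$ small. Set $\varrho=\epsilon\kappa^3$ and $\eta=\kappa^{-10}$. The evaluations $u\mapsto u(\omega)$ have norm at most $D$ in the dual of $(V,\|\cdot\|_1)$. We can therefore group the points $\omega$ into at most $(CD/\eta)^D\le\epsilon^{-1/2}$ clusters of diameter at most $\eta$ in that norm. Call a cluster, and its points, {\em heavy} if its measure is at least $\varrho/\eta$, and {\em light} otherwise. The light points have total measure at most $\epsilon^{-1/2}\varrho/\eta\le\eta$.

Fix $x$ and a heavy point $\omega$. Suppose that $a_x\ge0$ on at least half of its cluster, in measure; the opposite case is symmetric. For $u\in\mathcal C_x$, every point $\omega'$ in this half has $R_x(\omega',u)\ge-u(\omega')\ge-u(\omega)-2\eta$. By \eqref{Eq:Rem},
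\begin{equation}
\label{Eq:OneSided}
u(\omega)\ge-6\eta\qquad\mbox{for all }u\in\mathcal C_x.
\end{equation}

Let $u_x$ be the centroid of $\mathcal C_x$. We linearize at $u_x$ by setting
\[
\psi_x(u)=\int{\rm sign}(u_x)\,u\,d\mu,\qquad\widetilde R_x(\omega,u)=|u(\omega)|-{\rm sign}(u_x(\omega))\,u(\omega)\ge0.
\]
The affine function $1+\varrho-\psi_x$ is nonnegative on $\mathcal C_x$ and at most $2\varrho$ at $u_x$. By (A7), for all $u\in\mathcal C_x$,
\[
\int\widetilde R_x(\omega,u)\,d\mu(\omega)=\|u\|_1-\psi_x(u)\le2(D+1)\varrho.
\]
Moreover, $\widetilde R_x(\omega,u)\le12D\eta$ for heavy $\omega$. If $u_x(\omega)>0$, this follows directly from \eqref{Eq:OneSided}. If $u_x(\omega)\le0$, we apply (A7) to $u\mapsto u(\omega)+6\eta$ and find that $|u(\omega)|\le6D\eta$. For light $\omega$, we have $\widetilde R_x(\omega,u)\le2\|u\|_\infty\le4D$.

Let $\Omega$ be either the set of heavy points or that of light points, and omit it if it is empty. Draw $N$ independent points $\omega_{\Omega,i}$ from $\mu$ conditioned on $\Omega$, and set
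\[
q_x(u)=\psi_x(u)+\sum_\Omega\frac1N\sum_{i=1}^N\mu(\Omega)\,\widetilde R_x(\omega_{\Omega,i},u).
\]
This is an unbiased estimate of $\|u\|_1$ that has the form of a sketch of size $2N$. For $u\in\mathcal C_x$, the variables $\mu(\Omega)\widetilde R_x(\omega_{\Omega,i},u)$ lie in $[0,12D\eta]$ and have mean at most $4D\varrho$. By Bernstein's inequality,
\[
\mathbb P\big(|q_x(u)-\|u\|_1|>\epsilon/2\big)\le4\exp\big(-cN\epsilon^2/(D^2\eta\varrho)\big).
\]
The error is $4D$-Lipschitz in $u$, and $\mathcal C_x$ has an $\epsilon/(8D)$-net with at most $e^{CD\kappa}$ points. A union bound shows that we have a local sketch for
\[
N=\lceil CD^3\kappa\,\eta\varrho/\epsilon^2\rceil\le C\kappa^{-3}/\epsilon.
\]
Inequality \eqref{Eq:Count} now reads $1/\epsilon\le C/(\kappa\epsilon)$, which is false for small $\epsilon$.
\end{proof}

\subsection{Discussion}
Theorem \ref{Theo:Main} shows that, within the $\ell_1$ family, no number of filters can make up for a small null space once $d\ge4$. Dimension three is the last one in which universality is cheap. It covers the penalties that apply one norm to a three-component feature at each pixel, such as the gradient of a volume or the Hessian of an image. Applying Theorem \ref{Theo:Main} pixel by pixel turns any such penalty, up to a factor $1+\epsilon$, into a convolutional weighted $\ell_1$-penalty with $\log^{O(1)}(1/\epsilon)$ hidden channels.

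Our bounds determine the type of growth in every dimension, but not the exponents. The power of the logarithm that our proof gives in \eqref{Eq:Three} is large, and the ratio of the two exponents in \eqref{Eq:Four} tends to $2$ as $d\to\infty$. The results concern expressivity only. We make no claim about the ease of training the resulting architectures.

\section*{Appendix A: Quoted Results}
\begin{itemize}
\item[(A1)] {\em Approximation by polytopes} \cite{BI}. If $d^{-1}B\subseteq K\subseteq dB$ is a convex body and $0<\tau\le1$, then there is a polytope $P$ with at most $C\tau^{-(d-1)/2}$ vertices such that $K\subseteq P\subseteq(1+\tau)K$.

\item[(A2)] {\em Economical coverings} \cite{AFM}. A convex body $K\subset\R^d$ with centroid $z$ can be covered, for $0<\tau\le1$, by at most $C\tau^{-(d-1)/2}$ sets $q+U$, where each $U=-U$ is a convex body and $q+2U\subseteq z+(1+\tau)(K-z)$.

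\item[(A3)] {\em Auerbach's lemma.} Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm $1$.

\item[(A4)] {\em Sparsification} \cite{Tal}. For $0<\epsilon<1$, every $D$-dimensional subspace of $L_1$ is $(1+\epsilon)$-isomorphic to a subspace of $\ell_1^N$ with $N\le C\epsilon^{-2}D\log(2D)$.

\item[(A5)] {\em Lewis position} \cite{Lewis,BLM}. Every subspace of $\ell_1^N$ is isometric to a subspace $V\subseteq L_1(\mu)$, where $\mu$ is a probability measure on at most $N$ points and $V$ has an $L_2(\mu)$-orthonormal basis $(v_i)$ with $\sum_iv_i^2\equiv\dim V$. Consequently, $\|u\|_\infty\le(\dim V)\|u\|_1$ on $V$.

\item[(A6)] {\em Entropy bounds} \cite{LT}. Let $\Gamma$ be a standard Gaussian vector in a Euclidean space. A bounded set $U$ can be covered by $\exp(Ct^{-2}(\E\sup_{u\in U}\langle\Gamma,u\rangle)^2)$ Euclidean balls of radius $t$ (Sudakov). For any norm $\|\cdot\|$, the Euclidean unit ball can be covered by $\exp(Ct^{-2}(\E\|\Gamma\|)^2)$ balls of radius $t$ in that norm (dual Sudakov). If $0\in U\subset\R^N$ has Euclidean covering numbers $\mathcal N(t)$ and the $\varsigma_i$ are independent random signs, then $\E\sup_{u\in U}|\sum_i\varsigma_iu_i|\le C\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$ (Dudley). These constants are absolute.

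\item[(A7)] {\em Minkowski's centroid inequality.} A nonnegative affine function on a compact convex set of dimension at most $D$ is at most $D+1$ times its value at the centroid.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AFM} S.~Arya, G.~D. da Fonseca, and D.~M. Mount, {\em Economical convex coverings and applications}, SIAM J. Comput., 53 (2024).

\bibitem{BN} A.~Ben-Tal and A.~Nemirovski, {\em On polyhedral approximations of the second-order cone}, Math. Oper. Res., 26 (2001), pp.~193--205.

\bibitem{Bolker} E.~D. Bolker, {\em A class of convex bodies}, Trans. Amer. Math. Soc., 145 (1969), pp.~323--345.

\bibitem{BLM} J.~Bourgain, J.~Lindenstrauss, and V.~Milman, {\em Approximation of zonoids by zonotopes}, Acta Math., 162 (1989), pp.~73--141.

\bibitem{BKP} K.~Bredies, K.~Kunisch, and T.~Pock, {\em Total generalized variation}, SIAM J. Imaging Sci., 3 (2010), pp.~492--526.

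\bibitem{Bron} E.~M. Bronshtein, {\em $\varepsilon$-entropy of convex sets and functions}, Siberian Math. J., 17 (1976), pp.~393--398.

\bibitem{BI} E.~M. Bronshtein and L.~D. Ivanov, {\em The approximation of convex sets by polyhedra}, Siberian Math. J., 16 (1975), pp.~852--853.

\bibitem{CL} A.~Chambolle and P.-L. Lions, {\em Image recovery via total variation minimization and related problems}, Numer. Math., 76 (1997), pp.~167--188.

\bibitem{EMR} M.~Elad, P.~Milanfar, and R.~Rubinstein, {\em Analysis versus synthesis in signal priors}, Inverse Problems, 23 (2007), pp.~947--968.

\bibitem{HWZ} N.~Harms, S.~Wild, and V.~Zamaraev, {\em Randomized communication and implicit graph representations}, in Proc. STOC, 2022.

\bibitem{JLLS} A.~Jambulapati, J.~R. Lee, Y.~P. Liu, and A.~Sidford, {\em Sparsifying sums of norms}, in Proc. FOCS, 2023.

\bibitem{KSZ} M.~Kwan, L.~Sauermann, and Y.~Zhao, {\em Extension complexity of low-dimensional polytopes}, Trans. Amer. Math. Soc., 375 (2022), pp.~4209--4250.

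\bibitem{LT} M.~Ledoux and M.~Talagrand, {\em Probability in Banach Spaces}, Springer, 1991.

\bibitem{Lewis} D.~R. Lewis, {\em Finite dimensional subspaces of $L_p$}, Studia Math., 63 (1978), pp.~207--212.

\bibitem{LRT} A.~E. Litvak, M.~Rudelson, and N.~Tomczak-Jaegermann, {\em On approximation by projections of polytopes with few facets}, Israel J. Math., 203 (2014), pp.~141--160.

\bibitem{RR} V.~Reis and T.~Rothvoss, {\em Linear-size $\ell_1$ sparsifiers}, arXiv:2606.28147, 2026.

\bibitem{Roth} T.~Rothvoss, {\em Some 0/1 polytopes need exponential size extended formulations}, Math. Program., 142 (2013), pp.~255--268.

\bibitem{Shitov} Y.~Shitov, {\em Sublinear extensions of polygons}, arXiv:1412.0728, 2014.

\bibitem{Siegel} J.~W. Siegel, {\em Optimal approximation of zonoids and uniform approximation by shallow neural networks}, arXiv:2307.15285, 2023.

\bibitem{Tal} M.~Talagrand, {\em Embedding subspaces of $L_1$ into $\ell_1^N$}, Proc. Amer. Math. Soc., 108 (1990), pp.~363--369.

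\bibitem{UD} M.~Unser and S.~Ducotterd, {\em Universal architectures for the learning of polyhedral norms and convex regularizers}, arXiv:2503.19190, 2025.

\bibitem{Yan} M.~Yannakakis, {\em Expressing combinatorial optimization problems by linear programs}, J. Comput. System Sci., 43 (1991), pp.~441--466.
\end{thebibliography}

\end{document}
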